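# Order-Optimal Mistake Bounds for Bandit Multiclass Classification from Exact Nonconvex Passive-Aggressive Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear classification with $K$ classes when the learner is told only whether its guess was right. A passive-aggressive (PA) update should project onto the classifiers that agree with this feedback. After a wrong guess these form a nonconvex set, and the PA analysis breaks down. We show that exact updates succeed if they retain earlier constraints and start from a Gaussian random vector.

Suppose that a sequence of known length $T$ has instances of norm at most $R$ and is separable with margin $\gamma$. Then one projection per trial, with greedy prediction, makes $O(K(R/\gamma)^2\log(KT))$ expected mistakes. A variant with soft constraints needs neither separability nor the horizon. For normalized features and any chosen $\epsilon>0$, it makes at most $(1+\epsilon)L+O_\epsilon(K\|\mathbf u\|^2+1)$ expected mistakes, where $L$ is the expected number of margin errors of any fixed classifier $\mathbf u$. Both terms have optimal order.

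The algorithms assume an exact solver for the update, which is NP-hard in general. The main tool is a dimension-free Gaussian isolation theorem for nonconvex projections.

## 1. Introduction

The PA algorithm of Crammer et al. (2006) projects its weights onto the classifiers that label the current example correctly with unit margin. Arora and Manwani (2020) ask whether such exact updates also work with bandit feedback. Their EPABF algorithms project onto a convex set built from an importance-weighted estimate of the true score. Their bounds involve the comparator's *estimated* loss. This loss vanishes after a wrong guess only if the true class has a negative score, and after a right guess only if it has a positive score. Hence these results do not give a finite mistake bound, even on separable data.

We use the constraint that the feedback actually implies. Our contributions are as follows.

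1. We prove an isolation theorem for projections of a Gaussian vector onto arbitrary closed sets, and more generally for arbitrary penalties (Theorem 1). It does not depend on the dimension.
2. We propose APABF (anchored PA with bandit feedback). It uses one projection per trial and no forced exploration. On separable sequences of known length, it is optimal up to a logarithm (Theorem 2).
3. We propose APABF-I, which has soft constraints. Its bound is independent of the horizon and has optimal order in $K$, the margin and the number of margin errors (Theorem 3 and Proposition 4).

**Earlier mistake bounds.** The Banditron of Kakade et al. (2008) makes $O(\sqrt T)$ mistakes on separable data. For $R=1$, the efficient kernel method of Beygelzimer et al. (2019) makes $\min(2^{\tilde O(K\log^2(1/\gamma))},2^{\tilde O(\sqrt{1/\gamma}\log K)})$ mistakes. Daniely and Helbertal (2013) obtain $\tilde O(K/\gamma^2)$. The results of Filmus et al. (2024) give the optimal $O(K/\gamma^2)$, and $O(K(1/\gamma^2+L))$ with $L$ errors. These last two methods maintain exponentially many experts. The small-loss method of Allen-Zhu et al. (2018) also enumerates its experts. Thus the separable rate is known. To our knowledge, no PA or projection algorithm was known to have a finite bound polynomial in $K$ and $1/\gamma$.

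**Earlier perturbation methods.** Our algorithms are forms of follow-the-perturbed-leader (Kalai and Vempala, 2005). Regularizing toward a random anchor appears in Osband et al. (2018) and Pearce et al. (2020). The nonconvex analyses of Agarwal et al. (2019) and Suggala and Netrapalli (2020) use full information, and their bounds grow polynomially with the dimension and the horizon. Related oracle-based bandit methods assume known contexts or a small separator set (Syrgkanis et al., 2016), or i.i.d. contexts (Buzaglo and Hazan, 2026; Banihashem and Hajiaghayi, 2026). Our instances are adversarial.

Theorem 1 is related to the isolation lemma of Mulmuley et al. (1987) and to work on Gaussian maxima and near-maximizers (Chernozhukov et al., 2015; Belloni et al., 2024; Ota, 2026). Its proof builds on the use of Gaussian integration by parts for linear losses by Abernethy et al. (2014).

**Computation.** Finding a classifier consistent with bandit feedback is NP-hard (Beygelzimer et al., 2019). We count calls to an exact solver and do not claim polynomial running time. Constants are not optimized.

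## 2. Derivation of APABF Updates

Let $K\ge2$. At trial $t$ the learner receives vectors $\mathbf a_1^t,\dots,\mathbf a_K^t\in\mathbb R^D$ with $\|\mathbf a_k^t-\mathbf a_r^t\|\le1$ for all $k,r$. A classifier $\mathbf w$ gives class $k$ the score $\mathbf w\cdot\mathbf a_k^t$. The learner guesses $\tilde y^t$ and learns whether it equals the label $y^t$. Let $M_T$ be the number of wrong guesses in $T$ trials.

An *adaptive* adversary may choose each example using all earlier trials, but not the random draws of the current trial. An *oblivious* adversary fixes the sequence in advance. Define

$$C_k^t=\{\mathbf w:\ \mathbf w\cdot(\mathbf a_k^t-\mathbf a_r^t)\ge1\ \ \forall r\ne k\},\qquad L_T(\mathbf u)=\#\{t\le T:\ \mathbf u\notin C^t_{y^t}\}.$$

The usual model, with one weight vector per class and $\|\mathbf x^t\|\le R$, corresponds to $\mathbf a_k^t=\mathbf e_k\otimes\mathbf x^t/(\sqrt2R)$. Separability with margin $\gamma$ by a matrix of Frobenius norm one then gives a $\mathbf u$ with $L_T(\mathbf u)=0$ and $\|\mathbf u\|^2=2R^2/\gamma^2$.

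The classifiers that explain the feedback with unit margin form the closed set

$$A^t=\begin{cases}C^t_{\tilde y^t},&\tilde y^t=y^t,\\ \bigcup_{k\ne\tilde y^t}C_k^t,&\tilde y^t\ne y^t.\end{cases}$$

In both cases $A^t\supseteq C^t_{y^t}$. Given an anchor $\mathbf z$, our algorithms solve

$$\min_{\mathbf w}\ \tfrac12\|\mathbf w-\mathbf z\|^2+P^t(\mathbf w),\qquad P^t(\mathbf w)=\sum_{s<t}\lambda^s\,\mathbb I_{\{\mathbf w\notin A^s\}},\tag{1}$$

where $\lambda^s\in[0,\infty]$ and $\infty\cdot0=0$. For parameters $\eta,\delta\in(0,1]$, put

$$\sigma^2=\frac1{2\ln(K/\delta)},\qquad\beta=\frac{12}{\eta\sigma^2},\qquad\tau_0=\frac{\ln2}\beta.\tag{2}$$

All anchors have law $\mathcal N(0,\sigma^2I)$. Note that $\sigma\le1$.

**Votes and gaps.** Fix a trial and drop its index. Let $P:\mathbb R^D\to[0,\infty]$ be any lower semicontinuous function that is finite somewhere. Let $F_*(\mathbf z)$ be the minimum of $\frac12\|\mathbf w-\mathbf z\|^2+P(\mathbf w)$. Let $F_k(\mathbf z)$ be the minimum over $C_k$, which may be infinite.

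The *gap* of class $k$ is $G_k=F_k-F_*$. The *vote* $J$ of the anchor is the highest-scoring class of the unrestricted minimizer, with ties broken uniformly at random. We call the anchor, together with its vote, *isolated* if

$$N:=\sum_{k\ne J}e^{-\beta G_k(\mathbf z)}<\tfrac12 .$$

In that case $G_k>\tau_0$ for every $k\ne J$. Write $p_j=\Pr[J=j]$ and $p_j'=\Pr[J=j,\text{ isolated}]$.

**Theorem 1 (Isolation).** *With the parameters (2), for every such $P$ and every class $y$,*
$$\Pr[\text{not isolated}]\le\eta\,(1-p_y+\delta).$$

**APABF.** Take $\eta=1/4$, $\delta=1/(8T)$ and all $\lambda^s=\infty$. The solution $\mathbf w^t$ of (1) is then the projection of the anchor onto $\bigcap_{s<t}A^s$. The algorithm guesses the vote. We consider two versions.

- The *fresh* version draws a new anchor at each trial.
- The *lazy* version draws one at the start and after each mistake. When $\mathbf w^t$ has zero hinge loss, it remains the projection, so this version is passive.

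**Theorem 2 (APABF bound).** *Suppose that on every run some $\mathbf u$ satisfies $\|\mathbf u\|\le B$ and $L_T(\mathbf u)=0$. Then*
$$\mathbb E[M_T]\le1+5\cdot10^4\,KB^2\ln(8KT)$$
*for the fresh version against an adaptive adversary, and for the lazy version against an oblivious adversary.*

## 3. Proof of Theorem 1

**Proof** Besides the cells $C_{k,1}=C_k$, we use the cells of zero margin,
$$C_{k,0}=\{\mathbf w:\mathbf w\cdot(\mathbf a_k-\mathbf a_r)\ge0\ \ \forall r\}.$$
For $\alpha=(k,i)$, put $\mathbf a_\alpha=\mathbf a_k$ and let $F_\alpha(\mathbf z)$ be the minimum of the objective over $C_\alpha$. Cells on which $P$ is nowhere finite receive weight zero below.

For the other cells the minimum is attained. The function $\frac12\|\mathbf z\|^2-F_\alpha(\mathbf z)$ is finite and convex, and every minimizer is a subgradient of it. Hence $F_\alpha$ is locally Lipschitz, and for almost every $\mathbf z$ it has a unique minimizer $\mathbf w_\alpha$, with
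$$\nabla F_\alpha=\mathbf z-\mathbf w_\alpha .$$
Since $\|\mathbf w_\alpha-\mathbf z\|^2\le2F_\alpha$, the minimizer grows at most linearly in $\|\mathbf z\|$. The same statements hold for $F_*$.

Fix $\beta'\ge\beta$. We apply a softmax to the zero-margin cells, and then a second softmax to the result and the unit-margin cells:

$$r_j=\frac{e^{-\beta'F_{j,0}}}{\sum_ke^{-\beta'F_{k,0}}},\qquad \bar F=-\frac1{\beta'}\ln\sum_ke^{-\beta'F_{k,0}},$$
$$(q_0,q_1,\dots,q_K)\propto(e^{-\beta\bar F},e^{-\beta F_1},\dots,e^{-\beta F_K}),\qquad\sum_{k=0}^Kq_k=1.$$

Let $\pi_{j,0}=q_0r_j$ and $\pi_{k,1}=q_k$. Write $\bar{\mathbf w}=\sum_\alpha\pi_\alpha\mathbf w_\alpha$ and $\bar{\mathbf w}_0=\sum_jr_j\mathbf w_{j,0}$. Differentiation gives

$$\begin{aligned}\nabla\ln\pi_{k,1}&=\beta(\mathbf w_{k,1}-\bar{\mathbf w}),\\ \nabla\ln\pi_{j,0}&=\beta(\mathbf w_{j,0}-\bar{\mathbf w})+(\beta'-\beta)(\mathbf w_{j,0}-\bar{\mathbf w}_0).\end{aligned}$$

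The vector field $\mathbf v(\mathbf z)=\sum_\alpha\pi_\alpha\mathbf a_\alpha$ therefore has divergence

$$\operatorname{div}\mathbf v=\beta\sum_{\alpha,\alpha'}\pi_\alpha\pi_{\alpha'}\,\mathbf w_\alpha\cdot(\mathbf a_\alpha-\mathbf a_{\alpha'})+(\beta'-\beta)q_0\sum_{j,k}r_jr_k\,\mathbf w_{j,0}\cdot(\mathbf a_j-\mathbf a_k).$$

Every inner product here is nonnegative, because $\mathbf w_\alpha\in C_\alpha$. It is at least one when $\alpha=(k,1)$ and $\alpha'$ belongs to another class. Thus

$$\operatorname{div}\mathbf v\ge\beta\sum_{k=1}^Kq_k(1-q_k-q_0r_k).\tag{3}$$

The field is bounded and locally Lipschitz, and its derivatives grow at most linearly. Gaussian integration by parts gives

$$\sigma^2\,\mathbb E[\operatorname{div}\mathbf v]=\mathbb E[\mathbf z\cdot(\mathbf v-\mathbf a_y)]=\mathbb E\sum_{k\ne y}(q_k+q_0r_k)X_k,$$

where $k$ ranges over classes and $X_k=\mathbf z\cdot(\mathbf a_k-\mathbf a_y)$. Each $X_k$ is a centered Gaussian of variance at most $\sigma^2\le1$. So $\mathbb E(X_k-1)_+\le e^{-1/(2\sigma^2)}=\delta/K$. Using $X_k\le1+(X_k-1)_+$ and (3), we get

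$$\beta\sigma^2\,\mathbb E\sum_{k=1}^Kq_k(1-q_k-q_0r_k)\le\mathbb E\sum_{k\ne y}(q_k+q_0r_k)+\delta.\tag{4}$$

Now let $\beta'\to\infty$. The zero-margin cells cover $\mathbb R^D$, so $\bar F\to F_*$. The unrestricted minimizer is almost surely unique, so $r$ tends to the conditional law of $J$ given $\mathbf z$. By bounded convergence, (4) holds for the limiting weights. For these weights, put
$$\rho=\mathbb E\sum_{k=1}^Kq_k(1-r_k)=\mathbb E\sum_{k\ne J}q_k .$$

Since $F_*\le F_k$, we have $q_k\le q_0$ and hence $q_k\le1/2$. Therefore
$$1-q_k-q_0r_k=(1-r_k)(1-q_k)+r_k(1-q_k-q_0)\ge\tfrac12(1-r_k).$$
The left side of (4) is thus at least $6\rho/\eta$.

The expectation on the right side is that of $\sum_{k\ne y}q_k+q_0\mathbb I_{\{J\ne y\}}$. This quantity equals $\sum_{k\ne J}q_k$ when $J=y$, and is at most one otherwise. So $6\rho/\eta\le\rho+1-p_y+\delta$, which gives
$$\rho\le\tfrac\eta5(1-p_y+\delta).$$

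Finally,
$$\sum_{k\ne J}q_k=\frac N{1+e^{-\beta G_J}+N}\ge\frac N{2+N},$$
and this is at least $1/5$ when $N\ge1/2$. Markov's inequality completes the proof. ■

## 4. Proof of Theorem 2: APABF Bound

Both mistake bounds use the potential

$$\Phi_t=\mathbb E_{\mathbf z}\min_{\mathbf w}\Big[\tfrac12\|\mathbf w-\mathbf z\|^2+P^t(\mathbf w)\Big],\qquad\Delta_t=\Phi_{t+1}-\Phi_t\ge0.$$

Here $\mathbf z$ is an integration variable, independent of the run, and $\Phi_1=0$. Adding one penalty changes the minimum to the smaller of $F_*+\lambda^t$ and the minimum over $A^t$. Hence, with $y=y^t$,

$$\Delta_t=\begin{cases}\mathbb E_{\mathbf z}\min(\lambda^t,G_y)\ \ge\ \min(\lambda^t,\tau_0)\sum_{j\ne y}p'_j,&\tilde y^t=y,\\[2pt] \mathbb E_{\mathbf z}\min(\lambda^t,\min_{k\ne j}G_k)\ \ge\ \min(\lambda^t,\tau_0)\,p'_j,&\tilde y^t=j\ne y.\end{cases}\tag{5}$$

**Proof** We first bound $\sum_t\Delta_t$ from above. Fix a run, and let
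$$\xi=\max_{t,k}\ \mathbf z\cdot(\mathbf a_k^t-\mathbf a^t_{y^t})\ge0.$$
The vector $\mathbf z+(1+\xi)\mathbf u$ belongs to every $C^t_{y^t}$, so it is feasible. A union bound gives
$$\mathbb E[\xi^2]\le1+\frac{KT}2\int_1^\infty e^{-s/(2\sigma^2)}ds=1+T\delta\sigma^2\le2.$$
Thus, on every run,

$$\sum_{t=1}^T\Delta_t=\Phi_{T+1}\le\tfrac12B^2\,\mathbb E(1+\xi)^2\le3B^2.\tag{6}$$

We now bound the increments from below.

- **Case 1: Fresh anchors.** Condition on the past and the current example. The guess has law $p$, and the mistake probability is $e=1-p_y$. Put $e'=\sum_{j\ne y}p_j'$. Theorem 1 gives
$$e'\ge(3e-\delta)/4.\tag{7}$$
If $e\ge\delta$, then $e'\ge e/2$. By (5), $p_j\ge p_j'$ and the Cauchy–Schwarz inequality,
$$\mathbb E[\Delta_t]\ge\tau_0\Big(\sum_{j\ne y}p_jp_j'+(1-e)e'\Big)\ge\tau_0\Big(\frac{e^2}{4K}+\frac{(1-e)e}2\Big)\ge\frac{\tau_0e}{4K}.$$
So $\mathbb E[\Delta_t]\ge\tau_0(e-\delta)/(4K)$ for every value of $e$. Summing and using (6), we get $\mathbb E[M_T]\le T\delta+12KB^2/\tau_0$.

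- **Case 2: Lazy anchors.** Call the trials that share an anchor an *epoch*, and condition on the history before an epoch starts. The sequence is fixed. Therefore the feasible sets that would arise if all later guesses were right are deterministic.

  Evaluate the new anchor on these sets. Let $J_t$ be its vote at trial $t$ and $e_t=\Pr[J_t\ne y^t]$. Let $\theta$ be the first $t$ with $J_t\ne y^t$, or $\infty$ if there is none. The actual epoch follows these sets through trial $\theta$.

  Call the epoch *easy* if $\Pr[\theta<\infty]<1/2$. An easy epoch is less likely to contain a mistake than to contain none, and at most one epoch of a run contains none. So easy epochs contribute at most one expected mistake in total.

  For any other epoch, let $t_*$ be the first trial with $\Pr[\theta\le t_*]\ge1/2$.

  Suppose first that $\Pr[\theta<t_*]\ge1/8$. Then $\sum_{t<t_*}e_t\ge1/8$. The epoch reaches $t_*$ with probability greater than $1/2$. When it does, (5) and (7) show that the potential has grown by at least $\tau_0(3/8-T\delta)/4=\tau_0/16$. The expected growth is at least $\tau_0/32$.

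  Otherwise $\Pr[\theta=t_*]\ge3/8$. Let $c_j$ be the probability that $\theta=t_*$, $J_{t_*}=j$, and the anchor is isolated at $t_*$. Theorem 1 gives $\sum_jc_j\ge3/8-(1+\delta)/4\ge3/32$. A wrong guess $j$ at $t_*$ has probability at least $c_j$, and it raises the potential by at least $\tau_0p_j'\ge\tau_0c_j$. The expected growth is at least $\tau_0\sum_jc_j^2\ge\tau_0/(114K)$.

  By (6), the expected number of epochs that are not easy is at most $342KB^2/\tau_0$. Each contains at most one mistake.

In both cases $\mathbb E[M_T]\le1+342KB^2/\tau_0$. Substituting $1/\tau_0=96\ln(8KT)/\ln2$ proves the theorem. ■

## 5. Derivation of APABF-I Updates

We now remove the logarithm and allow margin errors. Finite weights $\lambda^t$ let the classifier violate a constraint. A poll of several anchors lets the learner stop randomizing when one class dominates, which removes $\ln T$.

To remove $\ln K$, we use isolation a second time. Put
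$$\tau_1=\ln(2\sqrt K)/\beta.$$
Each class $k\ne J$ with $G_k<\tau_1$ contributes more than $1/(2\sqrt K)$ to $N$. An isolated anchor therefore has fewer than $\sqrt K$ such classes, and we can afford to explore them more often than the rest.

Define the *shortlist* of an isolated anchor to be $\{J\}\cup\{k:G_k<\tau_1\}$. For any other anchor it is $\{J\}$. A shortlist has at most $2\sqrt K$ members. It is found by solving (1) once without restriction and once on each cell $C_k^t$.

**APABF-I.** Fix an integer $n\ge10$. Use (2) with $\eta=1/n$ and $\delta=\eta^2$, and put
$$\mu=\frac{\eta^3\tau_1}{8K},\qquad n_t=\Big\lceil\frac{\ln(4Kt^2)}{2\eta^2}\Big\rceil.$$
At trial $t$, poll the votes of $n_t$ fresh anchors. Set $\lambda^t=0$ unless stated otherwise.

- **Confident trial:** some class receives at least $(1-2\eta)n_t$ votes. Guess that class. If it is wrong, set $\lambda^t=\mu$.
- **Uncertain trial:** no class does. Draw $n$ more anchors, and let $S$ be the union of their shortlists. With probability $1-\eta^2$, guess the vote of the first of them. With probability $\eta^2$, explore by drawing the guess from
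$$Q(k)=\frac1{2K}+\frac{\mathbb I_{\{k\in S\}}}{2|S|}.$$
If an exploring guess is right, set $\lambda^t=\mu/(\eta^2Q(y^t))$.

The algorithm does not use $T$, $\|\mathbf u\|$ or $L_T(\mathbf u)$. It makes at most $n_t+n(K+1)$ solver calls at trial $t$.

**Theorem 3 (APABF-I bound).** *Against any adaptive adversary, for every $T$ and every fixed $\mathbf u\in\mathbb R^D$,*
$$\mathbb E[M_T]\le\frac1{1-5\eta}\Big(\mathbb E[L_T(\mathbf u)]+\frac{768\,(1+\ln(1/\eta))}{\eta^4}\,K\|\mathbf u\|^2+1\Big).$$
*The expected number of trials with $\lambda^t>0$ is at most $\mathbb E[M_T]+1$.*

For constant $\eta$ and separable data, the expected numbers of mistakes and of stored constraints are both $O(KR^2/\gamma^2)$, for all $T$.

The theorem also gives a bound of the usual PA form. Let $l^t(\mathbf u)$ be the true multiclass hinge loss. A margin error of $2\mathbf u$ implies $l^t(\mathbf u)>1/2$. Hence $\mathbb E[M_T]=O\big(K\|\mathbf u\|^2+\mathbb E\sum_tl^t(\mathbf u)^2+1\big)$.

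## 6. Proof of Theorem 3: APABF-I Bound

**Proof** We first bound the potential from above. If $\mathbf u\in C^t_{y^t}$, then $\mathbf z+2\mathbf u\in C^t_{y^t}$ unless $\mathbf z\cdot(\mathbf a_k^t-\mathbf a^t_{y^t})>1$ for some $k$. That event has probability at most $\delta$. Substituting $\mathbf w=\mathbf z+2\mathbf u$ in $\Phi_{T+1}$ gives, on every run,
$$\sum_{t=1}^T(\Delta_t-\delta\lambda^t)\le2\|\mathbf u\|^2+\sum_{t=1}^T\lambda^t\,\mathbb I_{\{\mathbf u\notin C^t_{y^t}\}}.$$

Let $\mathbb E_t$ denote expectation given the past, the current example and the poll. In both kinds of trial, $\mathbb E_t[\lambda^t]\le\mu$. Therefore

$$\sum_{t=1}^T\mathbb E[\Delta_t-\delta\lambda^t]\le2\|\mathbf u\|^2+\mu\,\mathbb E[L_T(\mathbf u)].\tag{8}$$

Call a poll *accurate* if the vote frequency of every class $k$ is within $\eta$ of $p_k$. By Hoeffding's inequality, poll $t$ is inaccurate with probability at most $1/(2t^2)$. These probabilities sum to less than one.

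Let $m_t$ be the conditional probability of a mistake. We claim that after an accurate poll,

$$\mathbb E_t[\Delta_t-\delta\lambda^t]\ge\mu(1-5\eta)\,m_t.\tag{9}$$

We will use $\tau_1/\tau_0=\log_2(2\sqrt K)\le2\sqrt K$, which also implies $\mu\le\tau_0$. Write $y=y^t$.

- **Case 1: The trial is confident.** Let $j$ be the guess. If $j=y$, both sides of (9) are zero. Otherwise $m_t=1$ and $\lambda^t=\mu$. Accuracy gives $p_j\ge1-3\eta$. Theorem 1, applied to class $j$, gives $p_j'\ge1-3\eta-\eta(3\eta+\eta^2)$. By (5),
$$\Delta_t-\delta\lambda^t\ge\mu(p_j'-\eta^2)\ge\mu(1-5\eta).$$

- **Case 2: The trial is uncertain.** Put $e=1-p_y$. Accuracy gives $e\ge\eta$. Hence
$$\delta\le\eta e,\qquad(1-\eta^2)e\le m_t\le e+\eta^2\le(1+\eta)e.\tag{10}$$

  Given $S$, an update occurs with probability $\eta^2Q(y)$ and has weight $\lambda=\mu/(\eta^2Q(y))$. We always have $\lambda\le2K\mu/\eta^2\le\tau_1$. If $y\in S$, then $|S|\le2\sqrt K/\eta$ gives the stronger bound
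$$\lambda\le\frac{4\sqrt K\mu}{\eta^3}=\frac{\tau_1}{2\sqrt K}\le\tau_0.$$

  By the identity in (5),
$$\mathbb E_t[\Delta_t]=\mu\,\mathbb E\min\{1,G_y(\mathbf z)/\lambda\}\ge\mu\Pr[G_y(\mathbf z)\ge\lambda],$$
where $\mathbf z$ is an anchor independent of $S$.

  Suppose that $\mathbf z$ is isolated and its vote is not $y$. This has probability at least $e-\eta(e+\delta)$. If $y\in S$, then $G_y>\tau_0\ge\lambda$. If $y$ is outside the shortlist of $\mathbf z$, then $G_y\ge\tau_1\ge\lambda$. The only remaining possibility is that $y$ is in the shortlist of $\mathbf z$ but not in $S$.

  Let $h$ be the probability that one shortlist omits $y$. A shortlist contains its vote, so $h\le e$. The remaining possibility has probability at most $(1-h)h^n\le h/n\le\eta e$, because $n(1-h)h^{n-1}\le1$. Thus
$$\mathbb E_t[\Delta_t-\delta\lambda^t]\ge\mu\big(e-\eta(e+\delta)-\eta e-\delta\big)\ge\mu(1-4\eta)e.$$
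By (10), this is at least $\mu(1-5\eta)m_t$.

This proves (9). After an inaccurate poll, the left side of (9) is at least $-\delta\mu$, so (9) fails by at most $\mu$. Summing over $t$ and comparing with (8), we get
$$(1-5\eta)\,\mathbb E[M_T]\le\mathbb E[L_T(\mathbf u)]+2\|\mathbf u\|^2/\mu+1.$$
Since $\ln(2\sqrt K)\ge\max(1,\frac12\ln K)$,
$$\frac1\mu=\frac{192K\ln(K/\eta^2)}{\eta^4\ln(2\sqrt K)}\le\frac{384K(1+\ln(1/\eta))}{\eta^4}.$$
The mistake bound follows.

A confident trial stores a constraint only after a mistake. An uncertain trial with an accurate poll stores one with probability at most $\eta^2$, and $\eta^2\le m_t$ by (10). Inaccurate polls add at most one in expectation. ■

## 7. Lower Bounds

The first bound shows that the order $K\|\mathbf u\|^2$ is necessary, and that the coefficient of $L_T$ cannot be less than $1-1/K$. The construction is standard (Daniely and Helbertal, 2013; Beygelzimer et al., 2019).

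**Proposition 4.** *For every learner and all integers $d\ge1$ and $L\ge0$, there are a fixed sequence and a $\mathbf u$ with $\|\mathbf u\|^2=2d$ and $L_T(\mathbf u)=L$ such that*
$$\mathbb E[M_T]\ge\frac{K-1}4\|\mathbf u\|^2+\Big(1-\frac1K\Big)L.$$

**Proof** Use the usual model with $R=1$. Give $d$ orthonormal instances $\mathbf x_i$ independent uniform labels $y_i$, and show each one $K$ times. Finding a uniform label takes at least $(K-1)/2$ wrong guesses on average. The vector $\mathbf u=\sqrt2\sum_i\mathbf e_{y_i}\otimes\mathbf x_i$ has unit margin on these trials. Then show the zero instance $L$ times with independent uniform labels. Averaging over the labels yields the required sequence. ■

The second bound shows that exact projection does not suffice without the noise. It follows the approximate-fingerprint method of Angluin (1990).

**Proposition 5.** *Let $K=3$ and run APABF with the anchor fixed at zero. For $T\le e^{d/36}/8$, an adaptive adversary forces $\mathbb E[M_T]\ge T/4$ while keeping $L_T(\mathbf u)=0$ for some $\mathbf u$ with $\|\mathbf u\|^2=72d+16$.*

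**Proof** For $\mathbf x$ in the unit ball of $\mathbb R^d$, use $\mathbf a_k=\mathbf e_k\otimes(\mathbf x,1)/2$. Draw $\mathbf b$ uniformly from $\{\pm1\}^d$. Let $\mathbf u$ have scores $(2,\ 3\mathbf b\cdot\mathbf x,\ -3\mathbf b\cdot\mathbf x)$. It has the stated norm. The adversary can compute $\mathbf w^t$.

- **Case 1:** $\mathbf w^t$ ranks class 1 strictly first at some coordinate vector. Show that vector. Its label is 2 or 3, so the guess is wrong.
- **Case 2:** Otherwise, class 2 or class 3 scores at least as high as class 1 on at least $d/2$ coordinate vectors. Show their average $\mathbf x$ with label 1. The guess is wrong with probability at least $1/2$.

This interaction is independent of $\mathbf b$. In Case 2, $\mathbf u$ has unit margin unless $|\mathbf b\cdot\mathbf x|>1/3$. By Hoeffding's inequality, this happens during the run with probability at most $2Te^{-d/36}\le1/4$. If it is about to happen, the adversary shows $\mathbf x=0$ with label 1 from then on. Hence $\mathbb E[M_T]\ge T/2-T/4$. ■

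## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

N. Agarwal, A. Gonen, and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.

Z. Allen-Zhu, S. Bubeck, and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. *ICML*, 2018.

D. Angluin. Negative results for equivalence queries. *Machine Learning*, 1990.

M. Arora and N. Manwani. Exact passive-aggressive algorithms for multiclass classification using bandit feedbacks. *ACML*, 2020.

K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.

A. Belloni, E. X. Fang, and S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348, 2024.

A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei, and C. Zhang. Bandit multiclass linear classification: Efficient algorithms for the separable case. *ICML*, 2019.

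G. Buzaglo and E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 2015.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 2006.

A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. *COLT*, 2013.

Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453, 2024.

S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Efficient bandit algorithms for online multiclass prediction. *ICML*, 2008.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

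K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

I. Osband, J. Aslanides, and A. Cassirer. Randomized prior functions for deep reinforcement learning. *NeurIPS*, 2018.

H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.

T. Pearce, F. Leibfried, and A. Brintrup. Uncertainty in neural networks: Approximately Bayesian ensembling. *AISTATS*, 2020.

A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.

V. Syrgkanis, A. Krishnamurthy, and R. E. Schapire. Efficient algorithms for adversarial contextual learning. *ICML*, 2016.
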